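# Subspace Learning with Partial Information and Extra Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study subspace learning when each attribute is revealed with probability $p=r/d$, and the learner may return a subspace of dimension $K\ge k$ while competing with the best subspace of dimension $k$. We show that the sample complexity has a phase transition at $K\approx k/p$. Up to logarithmic factors, it is $k^2/(Kp^2\epsilon^2)$ below this point, provided that $\epsilon$ is not exponentially small in $k$, and $k/(p\epsilon)$ above it. Both rates are attained in polynomial time for every distribution on the unit ball.

## 1 Introduction

Principal Component Analysis (PCA) is often a preprocessing step, and its target dimension is then rarely a hard constraint. If the data have missing entries, keeping more dimensions may be much cheaper than collecting more examples.

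Gonen, Rosenbaum, Eldar and Shalev-Shwartz (2016) determined the cost of missing entries when the target dimension is fixed. In their passive model, learning a $k$-dimensional subspace to accuracy $\epsilon$ takes $\Theta(k/(p^2\epsilon^2))$ examples, which is $1/p^2$ times more than with full information. Their hard distributions live on $2k$ coordinates, so a learner who may keep $2k$ dimensions only has to find the support. This suggests a question: can extra dimensions make up for missing attributes, and at what rate of exchange?

Formally, let $P$ be an unknown distribution on the unit ball of $\mathbb R^d$, let $2\le r\le d$, and put $p=r/d$. An example is a draw $x\sim P$ in which each attribute is revealed independently with probability $p$. The learner knows which attributes were revealed. For a subspace $V$ with orthogonal projection $\Pi_V$, let
$$L(V)=\mathbb E\|x-\Pi_Vx\|^2,\qquad L^\star=\min_{\dim V=k}L(V).$$
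For $k\le K\le d$ and $\epsilon\in(0,1)$, the *sample complexity* $m(d,k,K,r,\epsilon)$ is the least number of examples from which some learner returns a subspace $V$ with $\dim V\le K$ and $\mathbb E L(V)\le L^\star+\epsilon$, for every $P$. The *price of partial information* is the ratio between this number and its value at $r=d$.

We write $\ell=\ln(4d/\epsilon)$. The symbols $O,\Omega$ hide absolute constants, and $\tilde\Theta$ also hides powers of $\ell$.

### 1.1 Our Contribution

Suppose that $K\le d/16$ and $e^{-ck}\le\epsilon\le c$, where $c$ is a small absolute constant. For a large absolute constant $c'$, we prove that
$$
m(d,k,K,r,\epsilon)=
\begin{cases}
\tilde\Theta\left(\dfrac{k^2}{Kp^2\epsilon^2}\right) & \text{if } k\le K\le ck/p,\\[3mm]
\tilde\Theta\left(\dfrac{k}{p\epsilon}\right) & \text{if } K\ge c'k\ell^4/p.
\end{cases}
$$
The condition $\epsilon\ge e^{-ck}$ is used only for the lower bound in the first line, where it cannot be dropped (Section 3.4).

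Below the threshold $k/p=kd/r$, examples and dimensions can be traded in inverse proportion (Theorems 5 and 6). The lower bound holds even if the data lie exactly in a $k$-dimensional subspace. At the threshold this trade-off reaches $k/(p\epsilon^2)$. A further polylogarithmic factor in $K$ then removes a factor of $1/\epsilon$ (Theorem 7), after which additional dimensions are essentially useless (Theorem 10).

Consequently, the quadratic price does not persist when $K$ grows. At $K=5k$ and small $p$, the price is $\tilde\Theta(1/(p^2\epsilon))$, which is not bounded by any function of $p$. Above the threshold it is $\tilde\Theta(1/p)$. A learner with no control over the observed attributes can therefore pay a linear price at every accuracy.

### 1.2 Related Work

The closest work is that of Gonen et al. (2016). Their POPCA algorithm gives
$$m(d,k,K,r,\epsilon)\le\lceil k/(p^2\epsilon^2)\rceil,\tag{1}$$
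and they prove a matching lower bound for $K=k\le d/2$. We are not aware of a better distribution-free bound for $K>k$.

Covariance and subspace estimation with missing entries have been studied under sub-Gaussian, incoherence or low-rank assumptions (Lounici, 2014; Cai et al., 2021; Cao et al., 2023; Zhang et al., 2026). We assume only that $\|x\|\le1$.

Extra dimensions are a standard tool in low-rank approximation with full information (Halko et al., 2011). Fast rates for PCA in that setting are studied by Reiß and Wahl (2020). We include a full-information bound as a baseline and do not claim it as new.

Our algorithms use several known ideas. Alternating least-squares imputation with PCA is analyzed under incoherence by Zhu et al. (2022). Importance weighting of imputation errors goes back to Robins et al. (1994). Cohen et al. (2015) showed that a subspace can be made incoherent by altering few coordinates. We average heavy-tailed matrices by the method of Minsker (2018).

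Nearest in technique are Kelner et al. (2023), who complete most of a low-rank matrix without incoherence by repeatedly shrinking a residual and discarding rows and columns. Their error under noise is a multiple of the noise level. Here $L^\star$ may be far larger than $\epsilon$, and it must appear with coefficient one. We achieve this by showing that whenever the residual cannot be shrunk cheaply, the extra dimensions already pay for the remaining error.

## 2 The Low-Rank Setting

This section treats $K\lesssim k/p$. We describe an algorithm, bound its sample complexity, and show that the bound is nearly optimal. The concentration inequalities (F1)–(F4) are stated in Appendix C.

For a random vector or scalar $y$, let
$$\sigma(y)=\|\mathbb E\,yy^\top\|^{1/2}=\sup_{\|v\|=1}\big(\mathbb E(v^\top y)^2\big)^{1/2}.$$
Matrix norms without a subscript are spectral. The function $\sigma$ satisfies the triangle inequality and does not increase under linear contractions. For $J\subseteq[d]$, we denote the coordinate subspace by $\mathbb R^J$ and the restriction of $x$ by $x_J$.

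### 2.1 Clipped Peeling (CP)

Let $C=\mathbb E\,xx^\top$, let $\Pi^\star$ project onto $k$ leading eigenvectors of $C$, and put $t=(I-\Pi^\star)x$. Define the *residual* and the *gain* of a subspace by
$$\rho(V)=\sigma\big((I-\Pi_V)x\big)^2,\qquad g(V)=\mathbb E\|\Pi_Vt\|^2 .$$
Enlarging $V$ cannot increase $\rho$ or decrease $g$.

**Lemma 1.** *Every subspace $V$ satisfies $L(V)-L^\star\le k\rho(V)-g(V)$. If $F\subseteq V$ has dimension at least $k$ and $v^\top Cv\ge a$ for all unit $v\in F$, then $g(V)\ge(\dim F-k)a$.*

**Proof.** Write $C=C_\star+C_t$, where $C_\star=\Pi^\star C\Pi^\star$ and $C_t=\mathbb E\,tt^\top$. Since $L^\star=\operatorname{tr}C_t$,
$$L(V)-L^\star=\operatorname{tr}\big((I-\Pi_V)C_\star(I-\Pi_V)\big)-g(V).$$
The matrix in the trace has rank at most $k$ and norm at most $\rho(V)$. For the second claim, $F\cap\ker\Pi^\star$ has dimension at least $\dim F-k$, and $v^\top t=v^\top x$ on this subspace. ∎

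We therefore either make $\rho$ smaller than $\epsilon/k$, or collect a gain of $k\rho$.

Rare large entries are hard to detect from partial observations, so we clip them. Fix $b\in(0,1]$. Let $\bar x_i$ be the point of $[-b,b]$ nearest to $x_i$, and let $\beta_i=\Pr(|x_i|>b)$.

**Lemma 2.** *(a) For every $J$, we have $\sigma((x-\bar x)_J)^2\le\max_{i\in J}\beta_i$.*

*(b) There is a set $H^\star$ of at most $4k/b^2$ coordinates such that, for $i\notin H^\star$,*
$$|\bar x_i-(\Pi^\star x)_i|\le|t_i|\qquad\text{and}\qquad \mathbb E\,t_i^2\ge b^2\beta_i/4 .$$

**Proof.** For $v\in\mathbb R^J$, Cauchy–Schwarz and $\|x-\bar x\|\le1$ give $(v^\top(x-\bar x))^2\le\sum_iv_i^2\mathbf 1\{|x_i|>b\}$. Taking expectations proves (a).

For (b), let $H^\star=\{i:\Pi^\star_{ii}>b^2/4\}$. Its size is at most $4k/b^2$ because $\operatorname{tr}\Pi^\star=k$. Outside $H^\star$ we have $|(\Pi^\star x)_i|\le b/2$. Hence clipping moves $x_i$ toward $(\Pi^\star x)_i$, and $|x_i|>b$ implies $|t_i|\ge b/2$. ∎

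The algorithm maintains a set $J\subseteq[d]$, a subspace $U\subseteq\mathbb R^J$ and a level $s$. Coordinates outside $J$ are included in the output at a cost of one dimension each. For the current state, write
$$V_0=U\oplus\mathbb R^{[d]\setminus J},\qquad y=(I-\Pi_U)\bar x_J,\qquad M=\mathbb E\,yy^\top .$$
The invariants are
$$\sigma(y)\le s,\qquad \sqrt{\beta_i}\le s/16\quad(i\in J).\tag{2}$$
Each stage uses fresh examples to compute a symmetric matrix $\hat M$ on $\mathbb R^J$ that vanishes on $U$, and numbers $\hat\beta_i$. The required accuracy is
$$\|\hat M-M\|\le s^2/64,\qquad \big|\hat\beta_i^{1/2}-\beta_i^{1/2}\big|\le s/128\quad(i\in J).\tag{3}$$

> **Algorithm 1: Clipped Peeling**
>
> **Input:** $b$ and an initial set $J$. Set $U=\{0\}$, $s=16$ and $h_1=\lceil2^{18}k/b^2\rceil$.
>
> **While** $s^2>\epsilon/(4k)$:
> 1. Compute $\hat M$ and $\hat\beta$ as in Lemma 3.
> 2. Let $F$ be the span of the eigenvectors of $\hat M$ with eigenvalue above $s^2/32$. Let $H_1=\{i\in J:\hat\beta_i^{1/2}>s/64\}$.
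> 3. If $\dim F\ge513k$, return $V_0$ plus a $513k$-dimensional subspace of $F$. If $|H_1|\ge h_1$, return $V_0$ plus $h_1$ coordinate axes from $H_1$.
> 4. Set $J\leftarrow J\setminus H_1$, then $U\leftarrow\{v_J:v\in U\oplus F\}$ and $s\leftarrow s/2$.
>
> **Return** $V_0$.

There are at most $T=\lceil\log_4(1024k/\epsilon)\rceil=O(\ell)$ stages, and (2) holds initially.

### 2.2 Analysis of CP

Put $q=p/4$. From one example we can produce four independent masks in $\{0,1\}^d$, with i.i.d. Bernoulli$(q)$ entries, that select only revealed attributes. To do so, give each revealed attribute a nonzero pattern in $\{0,1\}^4$ with $1/p$ times its desired probability, and the zero pattern otherwise. This is possible because the nonzero patterns have total probability at most $4q=p$. The masks are independent of $x$.

An *imputation rule* maps a mask and the attributes it selects to a vector $u\in U$. Its error is $e=\bar x_J-u$. CP uses the trivial rule $u=0$. We will use a better one in Section 3.

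**Lemma 3.** *Suppose that $\sigma(y)\le s$. Suppose also that an imputation rule satisfies $\mathbb E[\|e\|^2\mid x]\le2$ and $\max_i\sigma(e_i)^2\le\mu$, with $\mu$ known. Then estimates satisfying (3) with probability at least $1-\epsilon/(8T)$ can be computed from*
$$O\Big(\frac{\ell}{ps^2}+\frac{\ell\mu}{p^2s^4}\Big)\ \text{ examples}.$$

**Proof.** Compute $u$ from the first mask. Let $D$ be the diagonal matrix of the second mask, and set
$$w=q^{-1}(I-\Pi_U)De .$$
This vector is observable. Given $x$ and the first mask, its mean is $(I-\Pi_U)e=y$, and its covariance is at most $q^{-1}(I-\Pi_U)\operatorname{diag}(e_i^2)(I-\Pi_U)$. Therefore
$$\mathbb E[\|w\|^2\mid x]\le3/q,\qquad \|\mathbb E\,ww^\top\|\le s^2+\mu/q .$$

Form $w'$ in the same way from the other two masks, and let $Z=(ww'^\top+w'w^\top)/2$. Since $w$ and $w'$ are i.i.d. given $x$, we have $\mathbb EZ=M$. The inequality $(X+X^\top)^2\preceq2(XX^\top+X^\top X)$ gives
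$$\|\mathbb EZ^2\|\le\big\|\mathbb E[\|w'\|^2ww^\top]\big\|\le\frac3q\Big(s^2+\frac\mu q\Big).$$
Apply (F1) with accuracy $s^2/64$ to obtain $\hat M$. It vanishes on $U$ because every $Z$ does.

For $\hat\beta_i$, apply (F2) to $\mathbf 1\{|x_i|>b\}$ and take a union bound over $i$. ∎

**Lemma 4.** *If (2) holds, then $\rho(V_0)\le2s^2$. If (3) also holds, then:*

*(a) any subspace $V$ returned in step 3 satisfies $L(V)\le L^\star$;*

*(b) the vector $y^\circ=(I-\Pi_{U\oplus F})\bar x_J$ satisfies $\sigma(y^\circ)\le s/4$, and $\sqrt{\beta_i}\le s/32$ for $i\in J\setminus H_1$.*

**Proof.** By Lemma 2(a), $\sqrt{\rho(V_0)}\le s+s/16$, which proves the first claim. By Lemma 1, part (a) follows if $g(V)\ge2ks^2$.

Since $\hat M$ vanishes on $U$, we have $F\perp U$. Every unit $v\in F$ thus satisfies $\sigma(v^\top\bar x)^2=v^\top Mv\ge s^2/64$. Lemma 2(a) then gives $\sigma(v^\top x)\ge s/16$. In the first case of step 3, Lemma 1 yields $g(V)\ge512k\cdot s^2/256=2ks^2$.

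In the second case, at least $2^{17}k/b^2$ of the chosen coordinates lie outside $H^\star$. Each has $\sqrt{\beta_i}\ge s/128$, and so $\mathbb E\,t_i^2\ge2^{-16}b^2s^2$. Summing over them gives $g(V)\ge2ks^2$.

For (b), we have $y^\circ=(I-\Pi_F)y$, and every unit $v\perp F$ satisfies $v^\top Mv\le3s^2/64$. Outside $H_1$ we have $\sqrt{\beta_i}\le3s/128$. ∎

**Theorem 5.** *For all $k\le K\le d$,*
$$m(d,k,K,r,\epsilon)=O\Big(\frac{k^2\ell}{Kp^2\epsilon^2}+\frac{k\ell^2}{p\epsilon}\Big).$$

**Proof.** If $K<2^{21}kT$, the bound follows from (1). Otherwise set $b^2=2^{21}kT/K$.

First estimate every $\sigma(\bar x_i)$ to within $K^{-1/2}$. By (F2) applied to $\bar x_i^2/b^2$, this succeeds with probability $1-\epsilon/4$ using $O(\ell b^2K/p)=O(k\ell^2/p)$ examples. Let $J$ omit the $\lfloor K/4\rfloor$ coordinates with the largest estimates. Since $\sum_i\sigma(\bar x_i)^2\le1$, the true value of rank $\lfloor K/4\rfloor+1$ is at most $2K^{-1/2}$. Hence $\sigma(\bar x_i)\le4K^{-1/2}$ on $J$.

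Run CP with $u=0$ and $\mu=16/K$. Its output always has dimension at most $K/4+T(h_1+513k)\le K$.

After step 4, the new vector $y$ is obtained from $y^\circ$ by restricting it and projecting away the new $U$. So Lemma 4(b) preserves (2) as long as (3) holds. With probability at least $1-\epsilon/2$, all estimates are accurate. In that event, either step 3 returns a subspace of loss at most $L^\star$, or the loop ends and
$$L(V_0)-L^\star\le2ks^2\le\epsilon/2.$$
Since $L\le1$ always, the expected excess loss is at most $\epsilon$.

Finally, the sample sizes in Lemma 3 grow geometrically from stage to stage, and $s^2>\epsilon/(4k)$ in every stage. Summing them proves the bound. ∎

### 2.3 Optimality of CP

For $K\le k/p$, Theorem 5 gives $O(k^2\ell^2/(Kp^2\epsilon^2))$. The next result matches this up to the factor $\ell^2$.

**Theorem 6.** *There is an absolute constant $c>0$ such that, if $k\le K\le\min\{ck/p,\ d/16\}$ and $e^{-ck}\le\epsilon\le c$, then*
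$$m(d,k,K,r,\epsilon)=\Omega\Big(\frac{k^2}{Kp^2\epsilon^2}\Big).$$
*This holds even if the learner is promised that $L^\star=0$.*

The proof is in Appendix A, and its idea is as follows. On $16K$ coordinates, we add a weak signal of rank $k/2$ and energy $\Theta(\epsilon)$ to a strong signal of rank $k/2$. The learner must find the weak signal, since its output covers only a small part of these coordinates. When $Kp\ll k$, an example reveals far fewer than $k/2$ of them. On so few coordinates the strong signal looks like noise of full rank, and the learner cannot cancel it even if its subspace is known.

## 3 The High-Rank Setting

When $Kp\gg k$, an example reveals enough attributes to cancel the directions found so far. Our second algorithm exploits this, and differs from CP in three ways:

1. It imputes the component of each example in $U$ by least squares, so that $\mu$ shrinks with $s$.
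2. It removes coordinates on which $y$ is large, since they would spoil the imputation.
3. It removes coordinates on which $U$ is concentrated, so that the least-squares problem is well conditioned.

### 3.1 Imputed Peeling (IP)

Set $b^2=p$ and $\theta=2^{-15}p/\ell$, so that $\sqrt\theta\le b/16$. In addition to (2), we maintain
$$\sigma(y_i)\le bs,\qquad(\Pi_U)_{ii}\le\theta\qquad(i\in J).\tag{4}$$

Let the columns of $Q$ be an orthonormal basis of $U$. For a mask with diagonal matrix $D$, put $G=Q^\top DQ/q$. The imputation rule is
$$u=\begin{cases}q^{-1}QG^{-1}Q^\top D\bar x_J&\text{if }G\succeq I/2,\\0&\text{otherwise.}\end{cases}\tag{5}$$
If $U=\{0\}$, we take $u=0$. Each stage also computes estimates $\hat\sigma_i$, with required accuracy
$$|\hat\sigma_i-\sigma(y_i)|\le bs/16\qquad(i\in J).\tag{6}$$

> **Algorithm 2: Imputed Peeling**
>
> Set $J=[d]$, $U=\{0\}$ and $s=16$.
>
> **While** $s^2>\epsilon/(4k)$:
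> 1. Perform steps 1–3 of Algorithm 1, using rule (5) and $\mu=2ps^2$.
> 2. Compute $\hat\sigma_i$ as in Lemma 8, and let $H_2=\{i\in J:\hat\sigma_i>bs/8\}$.
> 3. Let $h_2=\lceil2^{10}(k+\dim U)/b^2\rceil$. If $|H_2|\ge h_2$, return $V_0$ plus $h_2$ coordinate axes from $H_2$.
> 4. Let $H_3=\{i\in J:(\Pi_F)_{ii}>\theta\}$ and $J'=J\setminus(H_1\cup H_2\cup H_3)$. Let the columns of $W$ be an orthonormal basis of $U\oplus F$, and put $\gamma=(bs/8)^2$.
> 5. Let $U'\subseteq\mathbb R^{J'}$ be spanned by the left singular vectors of the row submatrix $W_{J'}$ whose singular values are at least $\sqrt\gamma$. If $(\Pi_{U'})_{ii}>\theta$ for some $i$, delete one such $i$ from $J'$ and repeat this step.
> 6. Set $J\leftarrow J'$, $U\leftarrow U'$ and $s\leftarrow s/2$.
>
> **Return** $V_0$.

Both (2) and (4) hold initially.

### 3.2 Analysis of IP

**Theorem 7.** *There is an absolute constant $c'$ such that, for $K\ge c'k\ell^4/p$,*
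$$m(d,k,K,r,\epsilon)=O\Big(\frac{k\ell}{p\epsilon}\Big).$$

We first analyze the imputation, and then a single stage.

**Lemma 8.** *Assume (2), (4) and $s^2>\epsilon/(4k)$. Then rule (5) satisfies the conditions of Lemma 3 with $\mu=2ps^2$. Moreover, $O(\ell/(ps^2))$ examples give estimates satisfying (6) with probability at least $1-\epsilon/(8T)$.*

**Proof.** Let $f=u-\Pi_U\bar x_J$, so that $e=y-f$. Denote the rows of $Q$ by $Q_i^\top$. By (4), $\|Q_i\|^2\le\theta$.

Call a mask *good* if $G\succeq I/2$. The matrix $G$ has mean $I$ and is a sum of independent positive semidefinite terms of norm at most $\theta/q$. By (F3), a mask is bad with probability at most
$$de^{-q/(8\theta)}\le de^{-2\ell}\le s^2 .$$
For a bad mask, $\|e\|\le1$ and $f_i^2\le\theta$. For a good mask,
$$f=q^{-1}QG^{-1}Q^\top Dy .$$

*Total error.* For a good mask, $\|e\|^2=\|y\|^2+\|f\|^2\le1+4\|Q^\top Dy/q\|^2$. Given $x$, the vector $Q^\top Dy/q$ is a sum of independent terms and has mean $Q^\top y=0$. Its second moment is therefore at most $\sum_i\|Q_i\|^2y_i^2/q\le\theta/q$. It follows that
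$$\mathbb E[\|e\|^2\mid x]\le1+4\theta/q\le2.$$

*Error in one coordinate.* For a good mask, $f_i=a^\top y$ with $a=DQG^{-1}Q_i/q$. This vector satisfies $Da=a$ and
$$\|a\|^2=Q_i^\top G^{-1}Q_i/q\le2\theta/q .$$
Since $y$ is independent of the mask, $\mathbb E[f_i^2\mid D]\le(2\theta/q)\|DMD\|$.

Now $\|DMD\|=\|M^{1/2}DM^{1/2}\|$. The latter matrix has mean $qM$ and is a sum of independent positive semidefinite terms of norm at most $\max_jM_{jj}\le ps^2$. By (F3),
$$\mathbb E\|DMD\|\le2qs^2+ps^2\ln d\le2p\ell s^2 .$$
Combining good and bad masks gives
$$\sigma(f_i)^2\le16\theta\ell s^2+\theta s^2\le(bs/32)^2 .$$
Hence $\sigma(e_i)^2\le(33bs/32)^2\le2ps^2$.

*The estimates.* We have $|y_i|\le b+\sqrt\theta\le2b$. Let $\tilde e_i$ be $e_i$ clipped to $[-2b,2b]$. Then $|\tilde e_i-y_i|\le|f_i|$, so $|\sigma(\tilde e_i)-\sigma(y_i)|\le bs/32$. The variable $\tilde e_i^2/(4b^2)\in[0,1]$ is observed whenever the second mask selects $i$. By (F2) with accuracy $s/64$ and a union bound, we can estimate every $\sigma(\tilde e_i)$ to within $bs/32$. ∎

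**Lemma 9.** *Step 5 deletes at most $(2/\theta)\dim(U\oplus F)\ln(1+1/\gamma)$ coordinates. If (2), (3), (4) and (6) hold in a stage, then either the stage returns a subspace of loss at most $L^\star$, or the next state satisfies (2) and (4).*

**Proof.** *Deletions.* Let $N=W_{J'}^\top W_{J'}+\gamma I$, and denote the rows of $W$ by $W_i^\top$. The singular value decomposition of $W_{J'}$ gives
$$W_i^\top N^{-1}W_i\ge\tfrac12(\Pi_{U'})_{ii}\qquad(i\in J').$$
Each deletion thus multiplies $\det N$ by $1-W_i^\top N^{-1}W_i\le e^{-\theta/2}$. The eigenvalues of $N$ always lie in $[\gamma,1+\gamma]$, which gives the claimed count.

*Early return.* Returns in step 1 are covered by Lemma 4. Suppose that step 3 returns $V$, and let $H$ consist of the chosen coordinates outside $H^\star$. By (6), $\sigma(y_i)\ge bs/16$ on $H$. Put $t'=(\bar x-\Pi^\star x)_H$. Then
$$y_H-t'=(\Pi^\star x)_H-(\Pi_U\bar x_J)_H$$
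always lies in a fixed subspace of dimension at most $k+\dim U$. So $y_H$ and $t'$ have the same projection onto its orthogonal complement. Using Lemma 2(b) and $\sigma(y)\le s$, we get
$$g(V)\ge\mathbb E\|t'\|^2\ge\mathbb E\|y_H\|^2-(k+\dim U)s^2\ge\Big(h_2-\frac{4k}{b^2}\Big)\frac{b^2s^2}{256}-(k+\dim U)s^2\ge2ks^2 .$$
Lemmas 1 and 4 now give $L(V)\le L^\star$.

*Next state.* By Lemma 4(b), the bound on $\beta_i$ holds at level $s/2$, and $\sigma(y^\circ)\le s/4$. Since $y^\circ=y-\Pi_Fy$, every $i\in J\setminus(H_2\cup H_3)$ satisfies
$$\sigma(y_i^\circ)\le3bs/16+\sqrt\theta\,s\le bs/4 .$$
The new residual vector is
$$y'=(I-\Pi_{U'})\,y^\circ_{J'}+(I-\Pi_{U'})\,W_{J'}W^\top\bar x_J .$$
By the definition of $U'$, the second term has norm at most $\sqrt\gamma=bs/8$. At the end of step 5, $(\Pi_{U'})_{ii}\le\theta$ for all $i\in J'$. Therefore
$$\sigma(y')\le\frac s4+\frac{bs}8\le\frac s2,\qquad\sigma(y'_i)\le\frac{bs}4+\frac{\sqrt\theta\,s}4+\frac{bs}8\le\frac{bs}2 .\qquad∎$$

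**Proof of Theorem 7.** Throughout the run, $\dim U\le513kT=O(k\ell)$. Also $1/\gamma\le256k/(p\epsilon)$, so $\ln(1+1/\gamma)=O(\ell)$. A stage that does not return removes at most
$$h_1+h_2+513k/\theta+O(k\ell^2/\theta)=O(k\ell^3/p)$$
coordinates, and a stage that returns adds no more dimensions than this. The output therefore always has dimension $O(k\ell^4/p)$.

By Lemmas 3, 8 and 9 and induction, all estimates are accurate with probability at least $1-\epsilon/4$. In that event, the output either has loss at most $L^\star$, or is $V_0$ with excess loss at most $2ks^2\le\epsilon/2$. So the expected excess loss is at most $\epsilon$.

Since $\mu=2ps^2$, a stage uses $O(\ell/(ps^2))$ examples. These sum to $O(k\ell/(p\epsilon))$. ∎

Both algorithms run in time polynomial in $d$ and the sample size. Each example requires at most two least-squares solves and a function of a rank-two matrix. In addition, there are $O(T+d)$ eigenvalue or singular value decompositions.

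### 3.3 Optimality of IP

The following bound adapts the rare-coordinate construction that Gonen et al. (2016, Appendix C) gave for $K=k=1$.

**Theorem 10.** *If $K\le d/2$ and $\epsilon\le1/4$, then $m(d,k,K,r,\epsilon)\ge k/(16p\epsilon)$.*

**Proof.** Draw $j_1,\dots,j_k$ independently and uniformly from $[d]$. For each $a\in[k]$, an example has type $a$ with probability $4\epsilon/k$, and then equals the $j_a$-th standard basis vector. All other examples are zero. Then $L^\star=0$ and
$$L(V)=\frac{4\epsilon}k\sum_{a}\big(1-(\Pi_V)_{j_aj_a}\big).$$

Replacing the examples of type $a$ by zero changes the learner's input with probability at most $4mp\epsilon/k$. After the replacement, its output is independent of $j_a$. Hence
$$\mathbb E(\Pi_V)_{j_aj_a}\le K/d+4mp\epsilon/k.$$
If $m<k/(16p\epsilon)$, this is less than $3/4$, and so $\mathbb EL(V)>\epsilon$. ∎

### 3.4 Comparison between the bounds in the two settings

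With full information and $5k\le K\le d/2$, the sample complexity lies between $\Omega(k/\epsilon)$ and $O(k\ell/\epsilon)$. This follows from Theorem 10 and Appendix B. Dividing our bounds by this baseline gives the price.

**Corollary 11.** *Let $5k\le K\le d/16$ and $\epsilon\le c$. The price of partial information is*
$$\tilde\Theta\Big(\frac{k}{Kp^2\epsilon}\Big)\ \text{ if }K\le ck/p\text{ and }\epsilon\ge e^{-ck},\qquad\quad\tilde\Theta\Big(\frac1p\Big)\ \text{ if }K\ge c'k\ell^4/p .$$

The restriction on $\epsilon$ in Theorem 6 is necessary, apart from the constant in the exponent. Take $K=5k$, $d=80k$, and $p$ a small constant. An example is then fully revealed with probability $e^{-O(k)}$. Applying Appendix B to these examples alone gives sample complexity $e^{O(k)}\ell/\epsilon$. This is smaller than the bound of Theorem 6 once $\ln(1/\epsilon)$ exceeds a large multiple of $k$.

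## 4 Discussion

With full information, a constant factor in the output dimension improves the rate from $1/\epsilon^2$ to $1/\epsilon$. When only a fraction $p$ of the attributes is revealed, the same improvement takes a factor of about $1/p$. Once this factor is granted, the learner needs about as many revealed attributes in total as it would with complete examples.

Two regimes remain open. First, we locate the transition only between $ck/p$ and $c'k\ell^4/p$, and we do not know whether $K=O(k/p)$ already gives the fast rate. Second, we do not determine the sample complexity below the threshold when $\epsilon$ is exponentially small in $k$. This includes the case of fixed $k$ and $\epsilon\to0$. We have also made no attempt to optimize the constants, which are too large for direct use.

## Appendix A. Proof of Theorem 6

Below, $c_1,c_2,c_3$ and $R$ are positive absolute constants. The constant $c$ of the theorem is chosen last. For small $c$, the assumption $e^{-ck}\le c$ implies $k\ge2$. We write $\mathcal I$ for mutual information in nats.

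### A.1 The adversarial distribution

Let $\kappa=\lfloor k/2\rfloor$ and $n=16K\le d$. Draw $A,B\in\{\pm1\}^{n\times\kappa}$ independently and uniformly. We regard $\mathbb R^n$ as the first $n$ coordinates of $\mathbb R^d$.

Let $\zeta\sim N(0,I_{2\kappa})$, and let $z$ be distributed as $\zeta$ conditioned on $\|\zeta\|^2\le8\kappa$. By the chi-square Chernoff bound, the excluded event has probability $\eta\le(4e^{-3})^\kappa\le e^{-\kappa}$. The law of $z$ is rotation invariant. Moreover, $\mathbb E\,zz^\top\succeq I/2$, because
$$\mathbb E\big[\|\zeta\|^2\mathbf 1\{\|\zeta\|^2>8\kappa\}\big]\le\mathbb E\|\zeta\|^4/(8\kappa)\le\kappa .$$

Define
$$\alpha=8R\epsilon,\qquad\Gamma=[\,A,\ \sqrt\alpha\,B\,],\qquad x=\Gamma z/\sqrt{Rn\kappa}.$$
By (F4), we can choose $R$ so that $\|A\|^2+\|B\|^2\le Rn/8$ with probability at least $3/4$. Call such a pair $(A,B)$ *valid*. For small $c$ we have $\alpha\le1$, so a valid pair gives a distribution on the unit ball with $L^\star=0$. We also run the learner on invalid pairs, extending it arbitrarily where it is undefined.

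### A.2 A successful learner acquires information about $B$

For every subspace $V$,
$$L(V)\ge\frac{\alpha\|(I-\Pi_V)B\|_F^2}{2Rn\kappa}=4\epsilon\Big(1-\frac{\|\Pi_VB\|_F^2}{n\kappa}\Big).$$
A successful learner thus has $\mathbb E\|\Pi_VB\|_F^2\ge\frac34n\kappa$ for every valid pair. Averaged over all pairs, this expectation is at least $\frac9{16}n\kappa$.

Fix a projection $\Pi$ of rank at most $K$. Let $B_1$ be a column of $B$, and let $\omega$ be an independent standard Gaussian vector in $\mathbb R^d$. Then
$$\mathbb E\,e^{\|\Pi B_1\|^2/4}=\mathbb E\,e^{\omega^\top\Pi B_1/\sqrt2}\le\mathbb E\,e^{\|\Pi\omega\|^2/4}\le2^{K/2}.$$
The columns of $B$ are independent, so the Donsker–Varadhan inequality gives
$$\mathcal I(B;V)\ge\frac14\mathbb E\|\Pi_VB\|_F^2-\frac{K\kappa\ln2}2\ge\frac{n\kappa}{10}.\tag{7}$$

### A.3 One example carries little information

Let $S\subseteq[n]$ be the revealed coordinates among the first $n$, and let $\tau=|S|$. The matrices $A$ and $B$ are independent, and the examples are i.i.d. given them. Hence
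$$\mathcal I(B;V)\le m\,\mathcal I(B;x_S\mid A,S).\tag{8}$$
Fix $A$ and $S$, and let $\iota=\mathcal I(B;\Gamma_Sz)$. We bound $\iota$ in three ways.

First, $\iota=0$ if $\tau\le1$. Indeed, $z$ is rotation invariant, and every row of $\Gamma$ has squared norm $(1+\alpha)\kappa$.

Second, $\iota\le\tau\kappa$ always, since the observation depends on only $\tau\kappa$ signs of $B$.

Third, suppose that $A_SA_S^\top\succeq(\kappa/4)I$. Put
$$\Sigma_B=A_SA_S^\top+\alpha B_SB_S^\top,\qquad\Sigma_0=A_SA_S^\top+\alpha\kappa I,\qquad\Delta=\Sigma_B-\Sigma_0 .$$
The two Kullback–Leibler divergences between $N(0,\Sigma_B)$ and $N(0,\Sigma_0)$ sum to
$$\tfrac12\operatorname{tr}(\Sigma_0^{-1}\Delta\Sigma_B^{-1}\Delta)\le8\|\Delta\|_F^2/\kappa^2.$$
The diagonal of $\Delta$ is zero, and $\mathbb E_B\|\Delta\|_F^2=\alpha^2\kappa\tau(\tau-1)$. Mutual information is at most the average divergence from any fixed law, so
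$$\mathcal I(B;\Gamma_S\zeta)\le8\alpha^2\tau(\tau-1)/\kappa .$$
To pass from $\zeta$ to $z$, let $E$ be the indicator of $\|\zeta\|^2\le8\kappa$. It is independent of $B$ and has entropy at most $2\sqrt\eta$. Thus
$$(1-\eta)\,\iota\le\mathcal I(B;\Gamma_S\zeta\mid E)\le\mathcal I(B;\Gamma_S\zeta)+2\sqrt\eta,$$
which gives
$$\iota\le16\alpha^2\tau(\tau-1)/\kappa+4e^{-\kappa/2}.$$

By (F4), for fixed $S$ with $\tau\le c_1\kappa$, the condition $A_SA_S^\top\succeq(\kappa/4)I$ fails with probability at most $2e^{-c_2\kappa}$. Since $\tau\le\tau(\tau-1)$ for $\tau\ge2$, the three bounds combine to give
$$\mathbb E_A\,\iota\le\tau(\tau-1)\Big(\frac{16\alpha^2}\kappa+4e^{-\kappa/2}+2\kappa e^{-c_2\kappa}+\kappa\mathbf 1\{\tau>c_1\kappa\}\Big).\tag{9}$$

### A.4 Concluding the theorem

We have $\tau\sim\mathrm{Bin}(n,p)$, so $\mathbb E\,\tau(\tau-1)\le(np)^2$. For small $c$, the assumption $K\le ck/p$ gives $np\le c_1\kappa/4$. Markov's inequality for the exponential moment then yields
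$$\mathbb E\big[\tau(\tau-1)\mathbf 1\{\tau>c_1\kappa\}\big]=n(n-1)p^2\Pr\big(\mathrm{Bin}(n-2,p)+2>c_1\kappa\big)\le(np)^2e^{2-c_1\kappa/2}.$$
Averaging (9) over $S$, we obtain
$$\mathcal I(B;x_S\mid A,S)=O\Big(\frac{(np)^2}k\big(\epsilon^2+e^{-c_3k}\big)\Big).$$
If $c\le c_3/2$, then $e^{-c_3k}\le\epsilon^2$. Together with (7) and (8), this gives $m=\Omega(k^2/(np^2\epsilon^2))$. Substituting $n=16K$ completes the proof. ∎

## Appendix B. The Full-Information Baseline

**Proposition 12.** *If $K\ge5k$, then $m(d,k,K,d,\epsilon)=O(k\ell/\epsilon)$.*

**Proof.** Let $\delta=\epsilon/(6k)$, and let $\hat C$ be the empirical second-moment matrix. Apply (F3) to the average of the matrices
$$(C+\delta I)^{-1/2}(xx^\top+\delta I)(C+\delta I)^{-1/2},$$
which have mean $I$ and norm at most $1+1/\delta$. With $O(\ell/\delta)$ examples, we have with probability at least $1-\epsilon/2$ that
$$\tfrac12(C+\delta I)\preceq\hat C+\delta I\preceq2(C+\delta I).$$

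Let $V$ be spanned by $5k$ leading eigenvectors of $\hat C$, and let $\lambda$ be the smallest of their eigenvalues. Then $\rho(V)\le2\lambda+\delta$, and $v^\top Cv\ge(\lambda-\delta)/2$ for all unit $v\in V$. By Lemma 1, the excess loss is at most
$$k(2\lambda+\delta)-2k(\lambda-\delta)=\epsilon/2.$$
The failure event adds at most $\epsilon/2$ to the expectation. ∎

## Appendix C. Concentration Inequalities

**(F1)** (Minsker, 2018.) Let $Z_1,\dots,Z_n$ be i.i.d. symmetric matrices of size at most $d$ with $\|\mathbb EZ_1^2\|\le v$. Let $\psi(\lambda)=\operatorname{sign}(\lambda)\ln(1+|\lambda|+\lambda^2/2)$ act on eigenvalues. For $a>0$, the matrix $\hat M=\frac v{an}\sum_j\psi(aZ_j/v)$ satisfies
$$\Pr\big(\|\hat M-\mathbb EZ_1\|\ge a\big)\le2d\,e^{-na^2/(2v)}.$$

**(F2)** (Hoeffding, 1963.) Let $X_1,\dots,X_n\in[0,1]$ be i.i.d. with mean $\nu$, and let each be observed independently with probability $q$. Let $\hat\nu$ be the sum of the observed values divided by $nq$. Then
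$$\Pr\big(|\sqrt{\hat\nu}-\sqrt\nu|\ge a\big)\le2e^{-nqa^2}.$$
This is Hoeffding's relative-entropy bound for the masked variables, combined with the inequality $\mathrm{KL}(u\|v)\ge(\sqrt u-\sqrt v)^2$ for Bernoulli laws.

**(F3)** (Tropp, 2015, Theorem 5.1.1.) Let $Y$ be a sum of independent positive semidefinite matrices of size at most $d$, each of norm at most $a$. Then $\mathbb E\|Y\|\le2\|\mathbb EY\|+a\ln d$. If $\mathbb EY=I$, then each of the events $\lambda_{\min}(Y)\le1/2$ and $\lambda_{\max}(Y)\ge2$ has probability at most $de^{-1/(8a)}$.

**(F4)** (Vershynin, 2012, Theorem 5.39.) There are absolute constants $a_1,a_2>0$ with the following property. For an $N\times n$ matrix of independent uniform signs with $n\le N$, all singular values lie within $a_1\sqrt n+u$ of $\sqrt N$ with probability at least $1-2e^{-a_2u^2}$.
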